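\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Regret Bound for\\ Optimistic Optimization of Gaussian Process Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{GP-OO}, due to Grosse, Zhang and Hennig, maximizes a Gaussian process sample by tree search and never computes a posterior. Its main guarantee is a cumulative regret of $\tilde{\mathcal O}(N^{1-\alpha/m}(\log N)^{\alpha/m})$ after $N$ rounds in dimension $m$, when the canonical pseudo-metric is $\alpha$-H\"older. We give a self-contained proof of less than a page, for the same algorithm and under the same hypotheses, which also removes the factor $(\log N)^{\alpha/m}$. The idea is to number the cells as in a binary heap and to ask for optimism only \emph{up to an additive slack}. This also closes a gap in the original argument, where a tail bound for a fixed cell is applied to a cell chosen by the sample. The intermediate bound of that argument, for general kernels, is false with its printed constant. We prove it with an extra term that at most doubles it, and without that term when all cells share one exploration weight.
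\end{abstract}

\section{Introduction}

Optimistic optimization searches for a maximum by repeatedly splitting the most promising cell of a hierarchical partition \cite{munos}. Grosse, Zhang and Hennig \cite{gzh} adapted it to samples of a Gaussian process (GP) by computing the exploration bonus of each cell from the kernel. Their method, GP-OO, avoids the cubic cost of GP regression. Their main theorem \cite[Proposition~2]{gzh} states that its cumulative regret on a finite subset of $[0,1]^m$ is $\tilde{\mathcal O}(N^{1-\alpha/m}(\log N)^{\alpha/m})$ with high probability.

The original proof begins with a confidence bound for the visited cells. It continues with a case distinction on the position of the maximizer, an assertion that a uniformly growing tree is the worst case, and a diameter estimate from \cite{bubeck}. H\"older's inequality and the growth of the harmonic numbers then give the rate. The first of these steps has a gap, because the visited cells depend on the sample.

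Less is needed. One union bound over a fixed set of cells shows that no utility is too small by more than a number $\eta$. One chain of inequalities then bounds the regret of every round. Summing over rounds uses only that the $n$-th smallest of $N$ distinct positive integers is at least $n$, and an integral gives the rate.

We explain this idea in Section~\ref{sec:idea} and its sources in Section~\ref{sec:related}. Section~\ref{sec:regret} states the results: the main theorem in full, a corrected form of the intermediate bound \cite[Proposition~1]{gzh}, and a counterexample showing that this bound does need a correction. The entire proof of the regret bounds is Supplement~\ref{sec:proof}.

\section{Background}

\subsection{Gaussian process samples}

Let $f$ be a centered GP with kernel $k$, and let $\X$ be a finite subset of its index set. We write $f^*=\max_{\X}f$ and let $x^*$ be a maximizer. Evaluations are noiseless. The increment $f(x)-f(y)$ is a centered Gaussian variable whose standard deviation is the canonical pseudo-metric
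\[
d(x,y)=\sqrt{k(x,x)+k(y,y)-2k(x,y)}.
\]

\subsection{GP-OO}

Number the nodes of the infinite binary tree so that the root is $1$ and the children of $j$ are $2j$ and $2j+1$. Node $j$ then has depth $\lfloor\log_2 j\rfloor$. It carries a cell $\X_j$, where $\X_1=\X$ and $\X_j$ is the disjoint union of $\X_{2j}$ and $\X_{2j+1}$. Nodes with empty cells are ignored throughout. Every other node has a center $c_j$, a radius $\Delta_j=\max_{x\in\X_j}d(x,c_j)$ and a weight $\beta_j\ge0$. None of these depends on the sample. Our upper bounds remain valid if $\Delta_j$ is any fixed upper bound on the radius.

For $\X\subset[0,1]^m$, the \emph{regular partition} starts from the unit cube and halves each box along a longest side. Cells consist of the points of $\X$ in a box, with points on a cut assigned to one side. Centers are the midpoints of the boxes.

GP-OO keeps a queue of nodes, initially just the root. In round $n$ it removes a node $j_n$ of largest utility
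\[
U_j=f(c_j)+\beta_j^{1/2}\Delta_j,
\]
breaking ties arbitrarily, and inserts the children of $j_n$. As in the proofs of \cite{gzh}, the cumulative regret is
\[
R_N=\sum_{n=1}^N\bigl(f^*-f(c_{j_n})\bigr).
\]
Charging every evaluated center instead gives the same rate (Supplement~\ref{sec:all}).

For a horizon $N$ and $\epsilon\in(0,1)$, the weights of \cite{gzh} are
\begin{equation}\label{eq:weights}
\beta_j=2\log\bigl(\kappa N|\X_j|/\epsilon\bigr),
\end{equation}
with $\kappa=1/2$ in the main text and $\kappa=2$ in the supplement. We cover both by assuming only
\begin{equation}\label{eq:W}
2\log\frac{N|\X_j|}{2\epsilon}\le\beta_j\le\beta\qquad\text{for all }j.
\end{equation}
For the weights \eqref{eq:weights} we take $\beta=\beta_1$. The root is selected first, so this is also the largest weight of a selected node, which is how \cite{gzh} defines $\beta$.

\section{Optimism up to a Slack}\label{sec:idea}

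The weights \eqref{eq:weights} ensure that, for each fixed $j$, the bound $\max_{\X_j}f\le U_j$ fails with probability at most $\epsilon/N$. One can therefore afford $N$ cells. Lemma~1 of \cite{gzh} spends this budget on the cells that the algorithm visits, but the estimate for a fixed cell does not apply to those. A plain union bound over the whole tree is too expensive, since there may be far more than $N$ cells.

We spend the budget on the cells \emph{numbered} $1,\dots,N-1$, whether or not they are visited. Every other cell lies at depth at least $\lfloor\log_2N\rfloor$, where the radii are already as small as the average regret that we aim for, up to a logarithmic factor. Adding a slack of that order to their utilities makes failure so unlikely that the remaining $\epsilon/N$ pays for all of them. The slack appears only in the analysis.

\section{Related Work}\label{sec:related}

The closest work is \cite{gzh}, and we know of no other analysis of GP-OO. Our statements about it refer to the arXiv version. We make no claim about the text of the later journal version.

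\textbf{Work with deterministic objectives.}
Comparing the selected cell with the cell that contains $x^*$ is the standard step of optimistic optimization \cite{munos}. The shrinking of bisected boxes is computed in \cite[Example~1]{bubeck}. Gokcesu and Gokcesu \cite{gg1,gg2} prove cumulative regret of order $N^{1-\alpha/m}$ for a related bisection method on Lipschitz and H\"older functions, summing level by level over a worst-case tree. In \cite{gg2} they also use scores that are valid only up to an offset, and pay that offset once per round. Ozaki and Liu \cite{ozaki} treat the Piyavskii--Shubert algorithm by packing and H\"older's inequality. These results assume a deterministic modulus of continuity, so the difficulty of Section~\ref{sec:idea} does not arise in them.

\textbf{Work with random objectives or rewards.}
Gaussian tails and a union bound over a finite domain underlie the analysis of GP-UCB \cite{srinivas}. Grill, Valko and Munos \cite{grill} and Shekhar and Javidi \cite{shekhar} control all cells of a tree simultaneously, with bonuses designed for that purpose. Letting the index of the best arm fall short, and charging the shortfall in every round, is familiar from the analysis of MOSS \cite{audibert}, \cite[Chapter~9]{lattimore}. What we add is the split at node number $N$, which makes these devices work with the unchanged weights \eqref{eq:weights}, and the counterexample.

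\section{Regret}\label{sec:regret}

Let $\delta_1\ge\delta_2\ge\cdots$ be numbers with $\Delta_j\le\delta_j$. The choice in \cite{gzh} is $\delta_j=\Delta(\lfloor\log_2j\rfloor)$, where $\Delta(h)$ is the radius at depth $h$ and does not increase with $h$. Put
\[
L=2\log(N|\X|).
\]

\begin{proposition}\label{prop:general}
Let $f$ be a centered GP, let $\X$ be finite, and run GP-OO with weights satisfying \eqref{eq:W}. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:general}
R_N\le\beta^{1/2}\sum_{n=1}^N\delta_n+N\eta,\qquad\text{where }\eta=L^{1/2}\delta_N.
\end{equation}
If $\beta_j=\beta$ for all $j$, the same holds with $\eta=0$.
\end{proposition}

The reason is that the queue always holds a cell containing $x^*$. Every selected utility is therefore at least $f^*-\eta$, and selecting node $j$ costs at most $\beta^{1/2}\delta_j+\eta$. No node is selected twice. For regular partitions, $\delta_j$ can be taken to be a constant times a power of $j$, and the main theorem follows.

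\begin{proposition}[Main theorem]\label{prop:rate}
Let $f$ be a centered GP with $d(x,y)\le C\|x-y\|_2^\alpha$, where $C>0$ and $0<\alpha<m$. Run GP-OO on a finite set $\X\subset[0,1]^m$ with the regular partition and weights satisfying \eqref{eq:W}. With probability at least $1-\epsilon$,
\[
R_N\le Cm^{\alpha/2}\Bigl(\frac{m}{m-\alpha}\,\beta^{1/2}+L^{1/2}\Bigr)N^{1-\alpha/m}.
\]
For the weights \eqref{eq:weights}, this is $\mathcal O\bigl(N^{1-\alpha/m}\sqrt{\log(N|\X|/\epsilon)}\bigr)$.
\end{proposition}

The computation in \cite{gzh} ends with a bound of order $\beta^{1/2}N^{1-\alpha/m}(\log N)^{\alpha/m}$. Proposition~\ref{prop:rate} has the same dependence on $|\X|$ and $\epsilon$ and saves the last factor. For $m\ge2$ it covers the squared exponential kernel and the Mat\'ern kernels with half-integer $\nu\ge3/2$, all with $\alpha=1$.

Proposition~1 of \cite{gzh} asserts \eqref{eq:general} with $\eta=0$ for the cell-dependent weights \eqref{eq:weights}. Our bound is at most twice that one whenever $\epsilon\le\kappa$, hence always for $\kappa=2$, because then $L\le\beta$ and $N\delta_N\le\sum_{n\le N}\delta_n$. We do not prove the printed constant for these weights, and it cannot be proved.

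\begin{proposition}\label{prop:counter}
Let $\kappa\in\{1/2,2\}$. There are a centered GP, a uniform grid $\X\subset[0,1]$, a horizon $N$ and $\epsilon\in(0,1)$ such that GP-OO with the regular partition and the weights \eqref{eq:weights} satisfies
\[
\Prob\Bigl(R_N>\beta^{1/2}\sum_{n=1}^N\Delta(\lfloor\log_2n\rfloor)\Bigr)>\epsilon .
\]
Here all cells at the depths in the sum have radius exactly $\Delta(h)=1$, and no cell has a larger radius.
\end{proposition}

In the example (Supplement~\ref{sec:counter}), the maximizer lies in a deep cell whose utility is too low, and the search spends almost all of its rounds in the wrong half of the domain. The example shows that some correction is necessary. It does not show that the factor two is optimal.

\section{Conclusion}

The regret rate of GP-OO follows from a Gaussian tail bound and two properties of the search: the queue covers the domain, and no node is selected twice. The proof needs neither exact optimism nor any information about the shape of the tree that the algorithm grows.

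\appendix

\section{Theoretical Analysis}\label{sec:proof}

\subsection{Background}

If $Z$ is a centered Gaussian variable with standard deviation at most $\sigma$, then
\begin{equation}\label{eq:tail}
\Prob(Z>t\sigma)\le\tfrac12e^{-t^2/2}\qquad(t\ge0).
\end{equation}
To see this, integrate $\varphi(t+u)\le e^{-t^2/2}\varphi(u)$ over $u\ge0$, where $\varphi$ is the standard normal density.

\subsection{Upper bounds on the cells}

\begin{lemma}\label{lem:slack}
Let $J$ be the set of nodes of depth less than $N$. In both cases of Proposition~\ref{prop:general}, with probability at least $1-\epsilon$, we have $\max_{\X_j}f\le U_j+\eta$ for all $j\in J$.
\end{lemma}

\begin{proof}
The cells at each depth partition $\X$, so $|J|\le\sum_{j\in J}|\X_j|=N|\X|$. Fix $j$ and $t\ge0$. Applying \eqref{eq:tail} to $f(x)-f(c_j)$ for each $x\in\X_j$, and then using \eqref{eq:W}, gives
\begin{equation}\label{eq:cell}
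\Prob\Bigl(\max_{\X_j}f>U_j+t\Delta_j\Bigr)
\le\tfrac12|\X_j|\,e^{-(\beta_j^{1/2}+t)^2/2}
\le\frac{\epsilon}{N}\,e^{-t^2/2}.
\end{equation}
Take $t=0$ for $j<N$ and $t=L^{1/2}$ for $j\ge N$. Then $t\Delta_j\le\eta$ for every $j$, and the failure probabilities over $J$ sum to at most
\[
\frac{\epsilon}{N}\Bigl(N-1+\frac{|J|}{N|\X|}\Bigr)\le\epsilon .
\]
If all weights equal $\beta$, take $t=0$ everywhere. The middle terms of \eqref{eq:cell} then sum to $\frac12N|\X|e^{-\beta/2}$, which is at most $\epsilon$ by \eqref{eq:W} at the root.
\end{proof}

\subsection{Upper bound on the regret}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Work on the event of Lemma~\ref{lem:slack}. At the start of round $n\le N$, the nodes in the queue belong to $J$ and their cells partition $\X$. Let $j$ be the one with $x^*\in\X_j$. Then
\begin{equation}\label{eq:round}
f^*-\eta\le U_j\le U_{j_n}\le f(c_{j_n})+\beta^{1/2}\delta_{j_n}.
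\end{equation}
The positive integers $j_1,\dots,j_N$ are distinct and $\delta$ is nonincreasing, so $\sum_{n\le N}\delta_{j_n}\le\sum_{n\le N}\delta_n$. Summing \eqref{eq:round} over $n$ gives \eqref{eq:general}.
\end{proof}

\subsection{Bound for regular partitions}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
After $m$ successive splits, a cube has become a cube of half the side length. The box of node $j$ thus has sides at most $2^{-\lfloor(\log_2j)/m\rfloor}<2j^{-1/m}$, and its points lie within Euclidean distance $\sqrt m\,j^{-1/m}$ of $c_j$. Apply Proposition~\ref{prop:general} with $\delta_j=Cm^{\alpha/2}j^{-\alpha/m}$, and use
\[
\sum_{n=1}^Nn^{-\alpha/m}\le\int_0^Nu^{-\alpha/m}\,du=\frac{m}{m-\alpha}N^{1-\alpha/m}.\qedhere
\]
\end{proof}

If $f$ can be evaluated only on $\X$, any fixed point of $\X_j$ may serve as $c_j$. The Euclidean distance bound then doubles, and the regret bound grows by the factor $2^\alpha$.

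\section{Additional Details}

Nothing in this supplement is used in the proofs above.

\subsection{Charging all evaluations}\label{sec:all}

GP-OO evaluates $f$ at the centers of the root and of the children of each selected node. Suppose that $d(c_i,c_j)\le\delta_j$ whenever $i$ is a child of $j$. This holds if centers lie in their cells, and also in the setting of Proposition~\ref{prop:rate}.

Put $t^2=2\log(N|\X|/\epsilon)$. There are at most $N|\X|$ nodes at depths $1,\dots,N$. By \eqref{eq:tail}, with probability at least $1-\epsilon$, each such node $i$ and its parent $j$ satisfy $f(c_j)-f(c_i)\le t\delta_j$. Together with \eqref{eq:round}, this bounds the regret at each child of $j_n$ by $(\beta^{1/2}+t)\delta_{j_n}+\eta$. The root obeys the same bound with $n=1$. With probability at least $1-2\epsilon$, the regret over all evaluations is therefore at most
\[
3(\beta^{1/2}+t)\sum_{n=1}^N\delta_n+3N\eta .
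\]

\subsection{The counterexample}\label{sec:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $q$ be a sufficiently large integer, and put
\[
\X=\{i\,2^{-(q+3)}:0\le i<2^{q+3}\},\qquad N=q^3,\qquad\epsilon=\kappa N|\X|e^{-q^2/2}.
\]
Use half-open dyadic intervals $[a,b)$ as boxes. A node at depth $h\le q+3$ has weight $q^2-2h\log2$, so $\beta^{1/2}=q$.

\medskip\noindent\textbf{The process.}
Each nonzero point of $\X$ is the center of exactly one node, of depth at most $q+2$. Let $g_0,\dots,g_q$ be independent standard normal variables. Set $f=0$ at $0$, at the root center $1/2$, and outside $\X$. In the right subtree, give the centers the value $g_0$ at depths $1,\dots,q+1$ and the value $0$ at depth $q+2$. In the left subtree, label a node at depth $i+1$ by the string $s\in\{\pm1\}^i$ of turns that leads to it from node $2$, and set
\[
f(c_s)=
\begin{cases}
0,& i\in\{0,q\},\\
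2s_ig_i/\sqrt q,& 0<i<q,\\
(s_1g_1+\dots+s_qg_q)/\sqrt q,& i=q+1.
\end{cases}
\]

\medskip\noindent\textbf{The radii.}
The root and the right nodes of depth at most $q+1$ have radius $1$. Consider a left node with $i\le q$. Its center is at distance exactly $1$ from the centers of its descendants at depth $q+2$. This is immediate for $i\in\{0,q\}$, and otherwise the squared distance is $1-4/q+4/q=1$. All other points of its cell are within $4/\sqrt q\le1$. Hence every node of depth at most $q+1$ has radius $1$.

A cell at depth $q+2$ consists of its center and its left endpoint, which is $0$ or the center of an ancestor. A deeper cell is a single point and has center value $0$. These cells have radius at most $1$. Since $\log_2N\le q$, it remains to show that $\Prob(R_N>q^4)>\epsilon$.

\medskip\noindent\textbf{An event of probability greater than $\epsilon$.}
Let $E$ be the event that
\[
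-\tfrac12\le g_0\le-\tfrac13,\qquad
\min_{1\le l\le q}|g_l|\ge\tfrac12\sqrt q,\qquad
\frac{|g_1|+\dots+|g_q|}{\sqrt q}\ge q-\tfrac14 .
\]
Put $S=(g_1+\dots+g_q)/\sqrt q$ and $w_l=g_l-S/\sqrt q$. Then $g_0$, $S$ and the vector $w$ are independent, $S$ is standard normal, and each $w_l$ has variance at most $1$. By \eqref{eq:tail},
\[
\Prob\bigl(\min_lw_l\ge-\tfrac14\sqrt q\bigr)\ge1-qe^{-q/32}\ge\tfrac12 .
\]
Also $\Prob(S\ge q-\frac14)\ge\frac18\varphi(q-\frac18)$. When both events occur, $g_l\ge\frac12\sqrt q$ for $1\le l\le q$, and the last two conditions of $E$ hold. The $2^q$ sign patterns of $(g_1,\dots,g_q)$ contribute equally to $\Prob(E)$. For an absolute constant $c>0$ and large $q$, we obtain
\[
\Prob(E)\ge c\,e^{q/8}\,2^qe^{-q^2/2}>16q^3\,2^qe^{-q^2/2}\ge\epsilon .
\]

\medskip\noindent\textbf{The regret on $E$.}
On $E$ we have $f^*\ge q-\frac14$. In any round $2\le n\le N$, consider the lowest-numbered node of the right subtree that has not yet been selected. Its parent has been selected, so it is in the queue. Its depth is at most $1+\log_2N$, so for large $q$ its utility is at least
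\[
-\tfrac12+\sqrt{q^2-2\log(2N)}>q-\tfrac23 .
\]
Two kinds of nodes have smaller utility and are therefore never selected:
\begin{itemize}
\item A node at depth $q+1$ has center value at most $0$, so its utility is at most $\sqrt{q^2-2(q+1)\log2}\le q-\log2<q-\frac23$.
\item A left node with $0<i<q$ and $s_ig_i<0$ has center value at most $-1$, so its utility is at most $q-1$.
\end{itemize}
Thus all selected nodes have depth at most $q$, and the selected left nodes lie on a single path. At least $N-q-1$ rounds select a right node, and each of them has regret $f^*-g_0\ge q+\frac1{12}$. The other rounds have nonnegative regret, since their centers lie in $\X$. For large $q$,
\[
R_N\ge(q^3-q-1)\bigl(q+\tfrac1{12}\bigr)>q^4 .\qedhere
\]
\end{proof}

\end{document}
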